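\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,setspace}

\newcommand{\PP}{{\mathbb P}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\FF}{{\mathcal F}}
\newcommand{\bPhi}{\bar\Phi}
\newcommand{\bv}{\bar v}
\newcommand{\bx}{\bar x}
\newcommand{\Cost}{\mathrm{Cost}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\onehalfspacing
\title{Self-calibrating defense against a botnet\\ in a cyber-security reputation game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The equilibrium defense in the reputation game of Han and Choi depends on the attack probability, which must be calibrated from traffic that the attackers control. We study this problem for $N$ suspects and a coordinated botnet, with unbounded attack intensities, common discounting, and no inspection results. Let $U(x)$ be the equilibrium cost at attack probability $x$, let $p$ be the equilibrium stopping threshold, and define $x_*\in(0,p)$ by $U(x_*)=U(p)/2$. Although $x$ is not identifiable, we construct a single rule of Benjamini--Hochberg type that costs at most $NU(x)+o(N)$ for every $x\le x_*$ and every botnet strategy. The value $x_*$ is sharp for rules that observe a suspect only after the detector tuned to the largest admissible $x$ has flagged it. Above a second explicit value, still below $p$, every rule has worst-case regret of order $N$.
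\end{abstract}

\section{Introduction}

A security manager who watches many hosts must decide how much suspicious traffic to tolerate from each of them. The answer depends on how many hosts are infected. If infections are rare, she should be patient, because most alarms are false. If they are common, she should block early. The infected fraction is seldom known, and forensic inspections are slow, so she has to infer it from the traffic itself. However, a bot herder who knows this can keep some bots asleep, hold others just below the alarm level, and wake them once the manager has relaxed.

Han and Choi \cite{HC} solve a continuous-time game between a defender and one suspect who is an attacker with a known probability. They then propose to calibrate this probability from the fraction of blocked suspects in a population, so that it can be adjusted before inspections are completed. Their estimator is unbiased when every attacker follows the equilibrium strategy for the defender's current prior. This leaves open whether calibration can succeed against attackers who respond to it. We ask whether a defender who never learns a suspect's type can guarantee the same cost as a defender who is told the attack probability.

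Related games with a hidden controller are solved in \cite{AS,BL,EGMSW,ELO}, always with a known prior. Learning against strategic attackers is studied in repeated static games, for instance in \cite{DYZ} and, with types observed after each round, in \cite{LR}. Attackers who mislead a learner by imitating another type appear in \cite{Gan}. The goal of matching an informed decision maker goes back to Robbins \cite{Rob}, and the Benjamini--Hochberg procedure \cite{BH} achieves it asymptotically in sparse static problems \cite{ABDJ,BCFG}. Sequential versions of the procedure \cite{BS,GBJ} control the false discovery rate, and \cite{CSS} studies how perturbed $p$-values break this control. In our problem, the adversary steers the non-null streams in real time, and the criterion includes the damage done before they are stopped.

Our analysis shows that the answer changes at a critical attack probability. We take attack intensities to be unbounded and discount all suspects at a common rate. Let $U(x)$ be the equilibrium cost per suspect, let $p$ be the stopping threshold, and let $x_*\in(0,p)$ solve $U(x_*)=U(p)/2$. We construct an explicit rule whose cost, for large $N$, is at most
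\[
NU(x)+C(1+Nx)^{3/4}(\log N)^{9/2}
\]
for all $x\le x_*$ at once. The bots may coordinate, observe every host, and know the rule. The rule is \emph{alert-based}: it looks at a suspect only after the equilibrium detector for the largest admissible $x$ has flagged it. Within this class, $x_*$ is exactly the point beyond which the worst-case regret becomes linear in $N$. We also find an explicit $x^*\in(x_*,p)$ beyond which the regret of every rule is linear. For unrestricted rules, we do not determine where in $[x_*,x^*]$ the transition occurs.

Section 2 sets up the model and the informed benchmark. Section 3 derives the rule and states the main theorem, which is proved in Section 4. Section 5 evaluates the thresholds at the parameters of \cite{HC}, and Section 6 concludes.

\section{The Model}

There are $N$ suspects. Suspect $j$ is a bot ($\theta_j=1$) or innocent ($\theta_j=0$), and generates the signal
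\[
dY^j_t=\theta_j\Delta^j_t\,dt+\sigma\,dW^j_t,\qquad \Delta^j_t\ge0,
\]
where $W^1,\dots,W^N$ are independent Brownian motions. The defender loses $\theta_j\Delta^j_t\,dt$ until she blocks $j$, and pays $l>0$ if she blocks an innocent suspect. Costs are discounted at rate $r>0$. This is the population model of \cite[Section 5.1]{HC} with three conventions. The random termination time is common to all suspects, so it acts as discounting. No type is revealed during the game. Finally, there is no upper bound $M$ on the intensities; see Section 5 for the effect of this choice.

We change the clock to $u=1-e^{-2rt}\in[0,1]$ and define the \emph{score}
\[
X^j_u=\frac{\sqrt{2r}}{\sigma}\int_0^te^{-rs}\,dY^j_s=B^j_u+\theta_jA^j_u .
\]
Here $B^j$ is a standard Brownian motion on $[0,1]$, and $A^j$ is the discounted amount stolen, in units of $\sigma/\sqrt{2r}$. From now on, all times and costs are measured in this way. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, let $\bPhi=1-\Phi$, and set
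\[
\kappa=\frac{l\sqrt{\pi r}}{\sigma},\qquad p=\frac{\kappa}{1+\kappa},\qquad \ell=2\kappa\phi(0).
\]
A false alarm at time $u$ then costs $\ell\sqrt{1-u}$.

\begin{definition}\label{def}
A \emph{scenario} is a filtered probability space carrying an $N$-dimensional Brownian motion $B$, types $\theta_j$, a random variable $\xi$ that is uniform on $[0,1]$, and processes $A^j$, subject to the following conditions.

(1) The variables $\theta_1,\dots,\theta_N,\xi$ are independent and measurable at time $0$.

(2) Each $A^j$ is adapted, nondecreasing, and absolutely continuous, with $A^j_0=0$ and $\E A^j_1<\infty$.

\noindent Its \emph{attack probability} is $x=\frac1N\sum_j\PP(\theta_j=1)$. A \emph{rule} is a family of $[0,1]$-valued stopping times $\tau_j$ of $(\xi,X^1,\dots,X^N)$, where $\tau_j=1$ means that $j$ is never blocked. Its cost is
\[
\Cost=\sum_{j=1}^N\E\Big[\theta_jA^j_{\tau_j}+(1-\theta_j)\ell\sqrt{1-\tau_j}\Big]
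=\sum_{j=1}^N\E\Big[\theta_jX^j_{\tau_j}+(1-\theta_j)\ell\sqrt{1-\tau_j}\Big].
\]
\end{definition}

The last equality is optional sampling. The definition covers independent infections with probability $x$, as well as any fixed set of $Nx$ bots. A bot may condition on all types, all past signals, and all past decisions.

We now describe the informed defender. Let $\beta$ be the coordinate process under Wiener measure $\PP_0$, with filtration $(\FF_u)$. Define
\begin{equation}\label{H}
H(u,V)=2\kappa\,\E_0(\beta_{1-u}-V)^+,\qquad n(v)=\frac1{1+2\kappa\bPhi(v)},\qquad h(v)=(1+\kappa)n(v).
\end{equation}
For each $a$, the process $H(u,a-\beta_u)$ is a martingale. The function $H(u,\cdot)$ is convex, $H(u,0)=\ell\sqrt{1-u}$, and $\partial_VH=-2\kappa\bPhi(V/\sqrt{1-u})$. Hence
\begin{equation}\label{curv}
H(u,V)=H(u,0)-\kappa V+2\kappa\int_0^{|V|}\Big(\Phi\big(\tfrac{s}{\sqrt{1-u}}\big)-\tfrac12\Big)ds,
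\end{equation}
where the integrand is $\frac12$ if $u=1$. For $x\in(0,p]$, let $v(x)\ge0$ solve $n(v)=1-x$, and put
\begin{equation}\label{U}
U(x)=\min_{v\ge0}\big\{xv+(1-x)H(0,v)\big\}=2\kappa(1-x)\phi(v(x)),\qquad U(0)=0.
\end{equation}
The minimum is attained at $v(x)$. The quantities $p$, $v$ and $U$ are the limits as $M\to\infty$ of the threshold, the attacker's value, and the defender's value in \cite[Proposition 3.2]{HC}. A Gaussian quantile also gives the attacker's value in \cite{ELO}.

\begin{proposition}\label{bench}
Let $x\in(0,p]$. Blocking each suspect when its score reaches $v(x)$ costs at most $NU(x)$ in every scenario with attack probability $x$. In one such scenario, every rule costs at least $NU(x)$.
\end{proposition}
\begin{proof}
Under this rule, $X^j_{\tau_j}\le v(x)$, and the cost of an innocent suspect equals $H(\tau_j,v(x)-B^j_{\tau_j})$. Optional sampling gives the first claim. The second is the case $t=0$ of Lemma \ref{lower} below.
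\end{proof}

Our defender knows only that $x\le\bx$, where $\bx\in(0,p)$ is given. The \emph{regret} of a rule is the supremum of $\Cost-NU(x)$ over all scenarios with $x\le\bx$. We write $\bv=v(\bx)>0$.

\begin{definition}
Suspect $j$ is \emph{flagged} at the first time $\zeta_j$ at which $X^j$ reaches $\bv$. A rule is \emph{alert-based} if it observes only $\xi$ and the processes $1_{\{\zeta_j\le u\}}$ and $X^j_u1_{\{\zeta_j\le u\}}$, $1\le j\le N$.
\end{definition}

Thus an alert-based defender follows a suspect from the first moment at which some admissible attack probability would justify blocking it.

\section{Regret Analysis}

\subsection{Heuristic Derivation of the Blocking Rule}

In the equilibrium for $x$, suspects are blocked at the level $v=v(x)$, and a fraction $1-p$ of them are innocent. Therefore they arrive at this level $(1-x)/(1-p)=h(v)$ times as often as they would in an entirely innocent population. This is also the blocking frequency at which the estimator of \cite[Proposition 5.1]{HC} returns the prior that was put into it.

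This suggests that the defender should not commit to any estimate. Instead, she can test all levels at all times, and block above a level as soon as the population there is as large as these ratios predict. The null proportion used for a suspect with score $y$ is then $n(y)$, the one for which that suspect would be exactly marginal. A similar self-consistent choice underlies the static rejection curve of \cite{FDR}.

To be precise, a \emph{barrier} is a finite set $b\subset(0,1)\times[\bv,\infty)$. For a path $\omega$, let
\[
\tau_b(\omega)=\min\{s:\ \omega_s\ge a\text{ for some }(s,a)\in b\},
\]
with $\tau_b(\omega)=1$ if there is no such $s$.

\begin{definition}[Sweeping rule]\label{rule}
Start with $b=\emptyset$. At time $u$ and for $a\ge\bv$, let $S_u(a)$ be the number of unblocked suspects with $X^j_u\ge a$, and define the quota
\[
Q_u(a)=N\,\E_0\big[h(\beta_u);\ \beta_u\ge a,\ \tau_b(\beta)=1\big].
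\]
At the first time $s<1$ at which $S_s(a)\ge\max\{Q_s(a),1\}$ for some $a\ge\bv$, take the smallest such $a$. Block every remaining suspect with $X^j_s\ge a$, add $(s,a)$ to $b$, and continue.
\end{definition}

The rule is alert-based. Each sweep is a weighted Benjamini--Hochberg step at level $1-p$, whose null distribution is that of a Brownian motion killed by the earlier sweeps.

Suppose that the correct level is $v$, with $n=n(v)$, and that the botnet induces sweeps at $v+\varepsilon$. The wrong quota costs the defender about $\varepsilon(h(v+\varepsilon)-h(v))\approx2\kappa nh(v)\phi(v)\varepsilon^2$ per unit of null mass. The last term of \eqref{curv} returns about $\kappa n\phi(0)\varepsilon^2/\sqrt{1-u}$ to her, which is smallest at $u=0$. So manipulation should be harmless when $2h(v)\phi(v)\le\phi(0)$.

\subsection{Characterization of the Critical Attack Probability}

Since $U$ is continuous and concave with $U(0)=0<U(p)$, there is a unique $x_*\in(0,p)$ with $U(x_*)=U(p)/2$. By \eqref{U}, for $x\in(0,p]$ and $v=v(x)$,
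\begin{equation}\label{crit}
x\le x_*\iff U(x)\le\tfrac12U(p)\iff 2h(v)\phi(v)\le\phi(0).
\end{equation}
As $h>1$ on $(0,\infty)$, we have $v(x_*)>\sqrt{2\log2}>1$. We also define $x^*\in(x_*,p)$ by $v(x^*)=\frac12$.

\begin{theorem}\label{main}
Let $\bx\in(0,p)$.

(1) If $\bx\le x_*$, there are $C$ and $N_0$, depending only on $\kappa$ and $\bx$, such that for $N\ge N_0$ the sweeping rule satisfies
\[
\Cost\le NU(x)+C(1+Nx)^{3/4}(\log N)^{9/2}
\]
in every scenario with attack probability $x\le\bx$.

(2) If $\bx>x_*$, there is $c>0$ such that, for all large $N$, every alert-based rule has regret at least $cN$.

(3) If $\bx>x^*$, there is $c>0$ such that, for all large $N$, every rule has regret at least $cN$.

\noindent In particular, alert-based rules with regret $o(N)$ exist if and only if $U(\bx)\le U(p)/2$.
\end{theorem}
\begin{proof}
The three parts are proved in Sections \ref{sec1}, \ref{sec2} and \ref{sec3}.
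\end{proof}

We have $U(x)=x\phi(v)/\bPhi(v)$ with $v=v(x)$, and the standard bounds
\begin{equation}\label{mills}
\sqrt{2/\pi}\le\phi(w)/\bPhi(w)\le w+1,\qquad w\ge0.
\end{equation}
Hence the error in (1) is $o(NU(x))$ even for a sparse botnet of size $N^\gamma$, for any $\gamma\in(0,1)$.

\begin{remark}
Part (1) does not come from learning $x$. A sleeping bot has the same signal as an innocent suspect, so a botnet with attack probability $x$ can reproduce the signals of an independent infection with any smaller probability. No estimator of $x$ is therefore consistent over all scenarios. For example, the estimator of \cite{HC} has mean zero when all bots sleep.
\end{remark}

Beyond $x_*$, the unweighted rule still limits the loss to a quadratic term in $x$.

\begin{proposition}\label{plain}
Let $\bx\in(0,p)$ be arbitrary, and replace $h$ in Definition \ref{rule} by the constant $1/(1-p)$. Then the bound of Theorem \ref{main}(1) holds with $U(x)$ replaced by $U(x)+\frac{x^2}{p(1-x)}$.
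\end{proposition}

The proof is at the end of Section \ref{sec1}.

\section{Proof of Theorem \ref{main}}

For part (1), Lemma \ref{path} compares the actual population with a weighted Brownian population, path by path. Lemma \ref{key} bounds the resulting cost by a martingale, and Lemma \ref{unif} controls the sampling error for every barrier that the botnet could induce. For parts (2) and (3), we show that a rule with small regret must imitate the equilibrium, and then exploit this with a botnet that pretends to be smaller than it is.

\subsection{The Upper Bound}\label{sec1}

For $v\ge\bv$ and a barrier $b$, define
\[
\psi_b(\omega)=\begin{cases}\omega_{\tau_b}-v&\text{if }\tau_b(\omega)<1,\\ (\omega_1-v)^+&\text{if }\tau_b(\omega)=1,\end{cases}
\qquad \alpha_b=\PP_0(\tau_b<1).
\]
Under $\E_0$ the barrier is always held fixed, even when it is the random output of the rule.

\begin{lemma}\label{path}
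The sweeping rule is well defined. If $b$ is its final barrier, then $\tau_j=\tau_b(X^j)$, and for every $v\ge\bv$,
\begin{equation}\label{patheq}
\sum_j\psi_b(X^j)\le N\,\E_0\big[h(\beta_{\tau_b})\psi_b(\beta)\big],\qquad \#\{j:\tau_j<1\}\ge Nh(\bv)\alpha_b.
\end{equation}
\end{lemma}
\begin{proof}
Between sweeps, $Q$ is continuous in $(u,a)$, while $S$ is upper semicontinuous and vanishes for large $a$. So the first time $s$ and the smallest level $a_0$ are attained. The sweep subtracts $S_s(a_0)$ from $S_s(a)$ and $Q_s(a_0)\le S_s(a_0)$ from $Q_s(a)$ for $a<a_0$, and it makes $S_s(a)$ zero for $a\ge a_0$. The sweeping condition thus fails right after the sweep, and the next sweep is strictly later. There are at most $N$ sweeps.

Let $s$ be a sweep time or $s=1$. Just before $s$, we have $S_u(a)\le Q_u(a)$ for all $a\ge\bv$. By continuity of the paths, the suspects not blocked before $s$ satisfy
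\begin{equation}\label{tail}
\#\{j:X^j_s>a\}\le Q_s(a),\qquad a\ge\bv .
\end{equation}
Consider a sweep $(s,a_0)$. If $a_0>\bv$, letting $a\uparrow a_0$ in \eqref{tail} gives $S_s(a_0)=Q_s(a_0)$. If $a_0=\bv$, then $S_s(a_0)\ge Q_s(a_0)$ and $a_0-v\le0$. In both cases,
\[
\sum_{j:\tau_j=s}(X^j_s-v)\le(a_0-v)Q_s(a_0)+\int_{a_0}^\infty Q_s(a)\,da=N\,\E_0\big[h(\beta_s)(\beta_s-v);\ \tau_b=s\big].
\]
The suspects that are never blocked contribute at most $\int_v^\infty Q_1(a)\,da$, by \eqref{tail}. Adding these bounds gives the first inequality. The second follows by adding $S_s(a_0)\ge Q_s(a_0)$ over all sweeps, since $h$ is increasing.
\end{proof}

The next lemma shows that the local condition \eqref{crit} also controls large displacements of the barrier.

\begin{lemma}\label{key}
Suppose that $\bx\le x_*$. For $v,y\ge\bv$, $u\in[0,1]$ and $n=n(v)$,
\begin{equation}\label{keyeq}
(h(y)-n)(y-v)+nH(u,0)\le nH(u,v-y).
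\end{equation}
\end{lemma}
\begin{proof}
Put $a=\min\{v,y\}>1$, $d=|y-v|$, and
\[
D=\Phi(a+d)-\Phi(a),\qquad F(d)=\int_0^d\phi(s)e^{-as}ds,\qquad G(d)=\int_0^d\phi(s)\,ds.
\]
Since $G$ is concave, the last term of \eqref{curv} at $V=v-y$ is at least $2\kappa\int_0^dG\ge\kappa dG(d)$. It is therefore enough to show that $|h(y)-h(v)|\le\kappa nG(d)$. As $|h(y)-h(v)|=2\kappa nh(y)D$, this means $2h(y)D\le G(d)$.

We have $D=\phi(a)F(d)/\phi(0)$, so \eqref{crit} gives $2h(a)D\le F(d)<1$. By \eqref{H},
\[
2h(y)D\le2h(a+d)D=\frac{2h(a)D}{1-2p\,h(a)D}\le\frac{F(d)}{1-F(d)}.
\]
It remains to check that $G-F-FG\ge0$. This function vanishes at $0$, and its derivative is
\[
\phi(d)\big(1-e^{-ad}-F(d)-e^{-ad}G(d)\big).
\]
Both $F(d)$ and $e^{-ad}G(d)\le\phi(0)de^{-ad}$ are at most $\phi(0)(1-e^{-ad})/a$. Since $a>1>2\phi(0)$, the derivative is nonnegative.
\end{proof}

The botnet sees the innocent paths and can trigger sweeps when they happen to be high. We therefore need an estimate that is uniform over barriers. Write $\lambda=\log N$ and $L=3\sqrt\lambda$. In the rest of this subsection, $N$ is large and constants depend only on $\kappa$ and $\bx$.

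\begin{lemma}\label{unif}
Let $\eta\in[1/N,1]$. In a scenario with attack probability $x$, the following holds with probability at least $1-4N^{-3}$. We have $|B^j_1|\le L$ for all $j$, and for all barriers $b$ and all $y\in(-\infty,\infty]$,
\[
\sum_j(1-\theta_j)1_{\{\tau_b(B^j)<1,\ B^j_1\le y\}}\le(1+\eta)(1-x)N\,\PP_0(\tau_b<1,\ \beta_1\le y+\eta)+C\eta^{-3}\lambda^4.
\]
\end{lemma}
\begin{proof}
Set $u_0=\bv^2/(32\lambda)$, $\delta=\min\{\bv,1\}\eta/(384\lambda)$, and $K=\lceil16\lambda/\delta^2\rceil$. Call a path $\omega$ \emph{regular} if
\[
\max_{u\le u_0}\omega_u<\bv/2,\qquad \max_{u\le1}|\omega_u|\le L,\qquad |\omega_u-\omega_{i/K}|\le\delta\ \text{ for }u\in[\tfrac iK,\tfrac{i+1}K],\ 0\le i<K.
\]
By the reflection principle, a Brownian path is irregular with probability at most $N^{-4}+2N^{-9/2}+2KN^{-8}\le3N^{-4}$. Hence all $B^j$ are regular with probability at least $1-3N^{-3}$, and we may assume that $y\ge-L$.

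Let $a_i$ be the lowest level of $b$ at a time in $[\frac iK,\frac{i+1}K)$, with $a_i=\infty$ if there is none. Put $a_i'=\delta\lfloor a_i/\delta\rfloor-\delta$ if $a_i\le L$, and $a_i'=\infty$ otherwise. Put $y'=\delta\lceil(y\wedge L)/\delta\rceil$. The event
\[
\Gamma=\{\omega\text{ is regular},\ \omega_{i/K}\ge a_i'\text{ for some }i,\ \omega_1\le y'\}
\]
contains all regular paths with $\tau_b<1$ and $\omega_1\le y$.

Conversely, let $\omega\in\Gamma$ and $\omega_{i/K}\ge a_i'$. At the time $s$ where $a_i$ is attained, $\omega_s>a_i-3\delta\ge\bv/2$, so $s>u_0$. The shifted path $\omega_u+3\delta(u\wedge u_0)/u_0$ therefore has $\tau_b<1$ and ends below $y+\eta$. The Cameron--Martin formula gives
\[
\PP_0(\tau_b<1,\ \beta_1\le y+\eta)\ge\E_0\Big[\exp\Big(-\frac{3\delta\beta_{u_0}}{u_0}-\frac{9\delta^2}{2u_0}\Big);\Gamma\Big]\ge e^{-3\delta\bv/u_0}\,\PP_0(\Gamma)\ge\frac{\PP_0(\Gamma)}{1+\eta/3},
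\]
since $3\delta\bv/u_0\le\eta/4$.

There are at most $(2L/\delta+4)^{K+1}\le\exp(C\eta^{-2}\lambda^4)$ events $\Gamma$. For each of them, $\sum_j(1-\theta_j)1_\Gamma(B^j)$ is a sum of independent indicators with mean $\mu=(1-x)N\PP_0(\Gamma)$. By Chernoff's bound, it exceeds $(1+\eta/3)\mu+3z/\eta$ with probability at most $e^{-z}$. Take $z=C\eta^{-2}\lambda^4+3\lambda$, apply a union bound, and use $(1+\eta/3)^2\le1+\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(1)]
Assume first that $x\ge1/N$. Let $n=1-x$ and $v=v(x)$, so that $\bv\le v\le L$. Let $b$ be the final barrier, and define
\[
f_b(\omega)=\ell\sqrt{1-\tau_b}+(v-\omega_1)^+1_{\{\tau_b<1\}},\qquad Z=\sum_j(1-\theta_j)f_b(B^j)-nN\,\E_0f_b .
\]

{\bf Step 1:} $\Cost\le NU(x)+\E Z$.

Since $X^j_{\tau_j}\le v+\psi_b(X^j)$, and $X^j=B^j$ for innocent suspects,
\[
\Cost\le Nxv+\E\sum_j\psi_b(X^j)+\E\sum_j(1-\theta_j)\big(\ell\sqrt{1-\tau_j}-\psi_b(B^j)\big).
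\]
For every path,
\[
\ell\sqrt{1-\tau_b}-\psi_b=f_b-\big[\omega_{\tau_b}-v+(v-\omega_1)^+\big].
\]
By optional sampling, the bracket has mean $-v+\E_0(v-\beta_1)^+$ under $\PP_0$ for each fixed barrier. It has the same conditional mean given $\theta_j$ when evaluated at $B^j$ and the stopping time $\tau_j$. Together with \eqref{patheq}, this gives
\begin{equation}\label{step1}
\Cost\le Nxv+N\,\E\,\E_0\big[(h(\beta_{\tau_b})-n)\psi_b+nH(\tau_b,0)\big]+\E Z.
\end{equation}
The integrand is at most $nH(\tau_b,v-\beta_{\tau_b})$. Indeed, it is zero if $\tau_b=1$ and $\beta_1<v$, and Lemma \ref{key} applies in all other cases. Its $\PP_0$-mean is thus at most $nH(0,v)$, and \eqref{U} proves the claim.

{\bf Step 2:} $\E Z\le C(Nx)^{3/4}\lambda^{9/2}$.

Take $\eta=\min\{1,(h(\bv)-1)/2\}\,(Nx)^{-1/4}$, and work on the event of Lemma \ref{unif}. The case $y=\infty$ and \eqref{patheq} give
\[
Nh(\bv)\alpha_b\le\sum_j\theta_j+(1+\eta)N\alpha_b+C\eta^{-3}\lambda^4,\qquad\text{so}\qquad N\alpha_b\le C\Big(\sum_j\theta_j+\eta^{-3}\lambda^4\Big).
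\]
For $\omega_1\ge-L$,
\[
f_b(\omega)=\int_0^11_{\{\tau_b\le s\}}\frac{\ell\,ds}{2\sqrt{1-s}}+\int_{-L}^v1_{\{\tau_b<1,\ \omega_1\le y\}}\,dy.
\]
For $s<1$, the event $\{\tau_b\le s\}$ is the crossing event of the barrier $b$ truncated at time $s$. So Lemma \ref{unif} applies to both integrands, and yields
\[
Z\le\eta N(\E_0f_b+2\alpha_b)+C\eta^{-3}\lambda^{9/2}.
\]
Moreover, $\E_0f_b\le(\ell+2L)\alpha_b+\E_0(-\beta_1-L)^+\le C\sqrt\lambda\,\alpha_b+1/N$. Hence $Z\le C\sqrt\lambda\,(\eta\sum_j\theta_j+\eta^{-3}\lambda^4)$ on this event, and the right side has the required mean. On the complement we use $Z\le\sum_j(\ell+L+|B^j_1|)$. By the Cauchy--Schwarz inequality, its contribution is $O(\sqrt{\lambda/N})$.

{\bf Step 3:} The case $x<1/N$.

Relabel each innocent suspect, independently with probability $(1/N-x)/(1-x)$, as a bot with $A^j=0$. The signals do not change, the attack probability becomes $1/N$, and the cost falls by at most $\ell$. Since $NU(1/N)\le L+1$ by \eqref{mills}, Steps 1 and 2 give $\Cost\le C\lambda^{9/2}$.
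\end{proof}

\begin{proof}[Proof of Proposition \ref{plain}]
Only the use of Lemma \ref{key} changes. Put $\rho=1+\frac{x}{pn}$, so that $1+\kappa-n=\rho\kappa n$. By \eqref{curv},
\[
(1+\kappa-n)(y-v)+nH(u,0)\le\rho n\big(\kappa(y-v)+H(u,0)\big)\le\rho nH(u,v-y).
\]
Thus \eqref{step1} has the additional term $N(\rho-1)nH(0,v)=NxH(0,v)/p$. Finally, \eqref{mills} gives $H(0,v)=2\kappa(\phi(v)-v\bPhi(v))\le2\kappa\bPhi(v)=x/(1-x)$.
\end{proof}

\subsection{Botnets That Imitate Smaller Botnets}

Fix $x\in(0,p]$, $n=1-x$, and $t\in[0,1)$. An \emph{$x$-density on $[0,t]$} is a bounded continuous $\PP_0$-martingale $m$ with $m_0=1$, $m>n$, and $dm=z\,d\beta$ for some $z\ge0$. It will be the density of one suspect's score with respect to Wiener measure. The basic example, for $v=v(x)$, is
\begin{equation}\label{mv}
m^v_u=n(v)\big(1+2\kappa\bPhi(w^v_u)\big),\qquad w^v_u=\frac{v-\beta_u}{\sqrt{1-u}}.
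\end{equation}
Here a bot is a Brownian motion conditioned to end above $v$. Until it reaches $v$, its drift is the limit as $M\to\infty$ of the equilibrium attack in \cite{HC}. For $u<1$ and $m>n$, define
\[
\Lambda(u,m,V)=(m-n)V+nH(u,V),\qquad J(u,m)=\min_{V\ge0}\Lambda(u,m,V)\in[0,nH(u,0)].
\]
The minimizer solves $2\kappa n\bPhi(V/\sqrt{1-u})=\min\{m-n,\kappa n\}$. In particular, $J(0,1)=U(x)$, and $J(u,m)=nH(u,0)$ for $m\ge(1+\kappa)n$.

\begin{lemma}\label{lower}
Let $m$ be an $x$-density on $[0,t]$. There is a scenario with attack probability $x$ and independent suspects, in which each score has law $m_t\cdot\PP_0$ on $[0,t]$, with the following property. For every rule and every $a\in\mathbb R$, the cost of suspect $j$ is at least
\begin{equation}\label{lowereq}
xa+nH(0,a)+\E^j\Big[nH(\tau_j,0)1_{\{\tau_j<t\}}+J(t,m_t)1_{\{\tau_j\ge t\}}-\Lambda\big(\tau_j\wedge t,\,m_{\tau_j\wedge t},\,a-X^j_{\tau_j\wedge t}\big)\Big].
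\end{equation}
Here $m$ is evaluated along $X^j$, and $\PP^j$ is obtained from the scenario by giving $X^j$ the law $\PP_0$.
\end{lemma}
\begin{proof}
Let $V_t$ be the minimizer in $J(t,m_t)$. For $u\ge t$, put
\[
V_u=V_t-(\beta_u-\beta_t),\qquad \mu_u=2\kappa n\,\PP_0(V_1<0\,|\,\FF_u),\qquad m_u=m_t+\mu_u-\mu_t.
\]
This extends $m$ to a bounded martingale on $[0,1]$ with $m\ge n$ and $z\ge0$. Let each suspect independently be a bot with probability $x$, and give a bot's score the law $\frac{m_1-n}{x}\cdot\PP_0$. By Girsanov's theorem, this score is a Brownian motion plus $A_u=\int_0^u\frac{z_s}{m_s-n}ds$. The process $A$ is nondecreasing, and $A_1$ is integrable because the density is bounded. So we have a scenario.

Write $\tau=\tau_j$ and $X=X^j$. Under $\PP^j$, the process $X$ is a Brownian motion in the filtration of $\xi$ and all scores. The cost of $j$ is $\E^j[(m_\tau-n)X_\tau+nH(\tau,0)]$. Since $-\mu_u$ is a subgradient of $nH(u,\cdot)$ at $V_u$, we have $nH(\tau,0)\ge nH(\tau,V_\tau)+\mu_\tau V_\tau$ on $\{\tau\ge t\}$. On this event, conditionally on the history at time $t$,
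\begin{align*}
\E^j_t\big[(m_\tau-n)(X_\tau-X_t)+nH(\tau,0)\big]&=\E^j_t\big[\mu_\tau(V_t-V_\tau)+nH(\tau,0)\big]\\
&\ge\mu_tV_t+nH(t,V_t)=J(t,m_t).
\end{align*}
The cost is therefore at least
\[
\E^j\big[(m_{\tau\wedge t}-n)X_{\tau\wedge t}+nH(\tau,0)1_{\{\tau<t\}}+J(t,m_t)1_{\{\tau\ge t\}}\big].
\]
This equals \eqref{lowereq}, because $(m_u-n)X_u+\Lambda(u,m_u,a-X_u)=(m_u-n)a+nH(u,a-X_u)$ is a martingale starting at $xa+nH(0,a)$.
\end{proof}

In the next lemma, the \emph{observations} of a suspect are its whole score for unrestricted rules, and its flag time and subsequent score for alert-based rules.

\begin{lemma}\label{mimic}
Let $0<x'<x\le\bx$, $v'=v(x')$ and $t\in(0,1)$, and let $\tau^*$ be the hitting time of $v'$. Let $m$ be an $x$-density on $[0,t]$ such that the observations up to $t$ have the same law under $m_t\cdot\PP_0$ and $m^{v'}_t\cdot\PP_0$. If there are rules with regret $o(N)$ along a sequence $N\to\infty$, then for every $a\in\mathbb R$,
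\begin{equation}\label{mimiceq}
xa+nH(0,a)-U(x)\le\E_0\,g^a_{\tau^*\wedge t},\qquad\text{where}\quad g^a_u=\Lambda(u,m_u,a-\beta_u)-J(u,m_u).
\end{equation}
\end{lemma}
\begin{proof}
Let $\iota$ be a uniformly chosen index, independent of everything else, and write $\tau=\tau_\iota$, $X=X^\iota$ and $\tau^*=\tau^*(X)$. All our densities are bounded above and away from zero. So convergence in probability is the same under a scenario and under the measure $\PP^\iota$ that equals $\PP^j$ given $\iota=j$.

{\bf Step 1:} If the scores on $[0,t]$ are independent with density $m^{v'}_t$, then $\tau\wedge t-\tau^*\wedge t\to0$ in probability.

For $s\in(0,t]$, apply Lemma \ref{lower} to the $x'$-density $m^{v'}$ on $[0,s]$, with $a=v'$. Write $n'=1-x'$ and $w=w^{v'}$. Along this density, $\Lambda=2\kappa n'\sqrt{1-u}\,\phi(w_u)$. Also, $J=\Lambda$ if $w_u\ge0$, and $J=n'H(u,0)$ otherwise. Since the cost is at most $NU(x')+o(N)$,
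\[
\E^\iota\Big[\big(\phi(0)-\phi(w_\tau)\big)1_{\{\tau<s\}}+\big(\phi(0)-\phi(w_s)\big)1_{\{\tau\ge s,\ w_s<0\}}\Big]\to0.
\]
This expression depends only on the scores up to time $s$. The law of $X$ on $[0,t]$ is equivalent to $\PP_0$ and does not depend on $N$. Consequently,
\begin{equation}\label{two}
(v'-X_\tau)1_{\{\tau<t\}}\to0\text{ in probability},\qquad \PP(\tau\ge s,\ X_s>v')\to0\ \text{ for each }s\le t.
\end{equation}
Fix $\delta>0$. On $\{\tau<\tau^*\wedge t-\delta\}$, we have $v'-X_\tau\ge v'-\max_{u\le\tau^*\wedge t-\delta}X_u>0$, and the law of this lower bound does not depend on $N$. By the first statement in \eqref{two}, this event has vanishing probability. On $\{\tau^*<t-\delta\}$, the path almost surely exceeds $v'$ at a rational time in $(\tau^*,\tau^*+\delta)$. A fixed finite set of rational times suffices, up to an event of arbitrarily small probability. The second statement then gives $\PP(\tau\wedge t>\tau^*+\delta)\to0$.

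{\bf Step 2:} Transfer to the scenario built from $m$.

Since $v'>\bv$, the pair $(\tau\wedge t,\tau^*\wedge t)$ is determined by $\iota$, $\xi$ and the observations up to $t$. So the conclusion of Step 1 also holds in the scenario that Lemma \ref{lower} associates with $m$. As $nH(u,0)\ge J(u,m_u)$, \eqref{lowereq} gives
\[
U(x)+o(1)\ge xa+nH(0,a)-\E^\iota g^a_{\tau\wedge t}.
\]
The process $g^a$ is continuous and bounded by $C(1+\max_u|X_u|)$, and $X$ has law $\PP_0$ under $\PP^\iota$. Hence the last expectation converges to $\E_0\,g^a_{\tau^*\wedge t}$.
\end{proof}

To estimate $g^a$, let $I$ be the Gaussian isoperimetric function on $[0,1]$, defined by $I(\bPhi(w))=\phi(w)$. Its role in games with incomplete information goes back to \cite{MZ}. We have $I'(\bPhi(w))=w$ and $I''=-1/I$. For $y\in[0,1]$ and $y_0\in(0,1)$, Taylor's formula gives
\begin{equation}\label{breg}
\mathcal D(y,y_0):=I(y_0)+I'(y_0)(y-y_0)-I(y)=\int_0^1\frac{(1-s)(y-y_0)^2\,ds}{I(y_0+s(y-y_0))}\le\frac{(y-y_0)^2}{I(y_0)},
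\end{equation}
because concavity bounds the denominator below by $(1-s)I(y_0)$. Now let $y=\frac{m-n}{2\kappa n}\le1$ and $w=V/\sqrt{1-u}$. Then $\Lambda(u,m,V)/(2\kappa n\sqrt{1-u})=\phi(w)+w(y-\bPhi(w))$ is the tangent of $I$ at $\bPhi(w)$, evaluated at $y$. All tangents lie above $I$, so
\begin{equation}\label{gap}
\Lambda(u,m,V)-J(u,m)\le2\kappa n\sqrt{1-u}\;\mathcal D\big(y,\bPhi(w)\big),\qquad\text{with equality if }y\le\tfrac12 .
\end{equation}

\subsection{The Lower Bound for Alert-Based Rules}\label{sec2}

\begin{proof}[Proof of Theorem \ref{main}(2)]
If the claim fails, there are alert-based rules with regret $o(N)$ along a subsequence. Take $x=\bx$, $v=\bv$ and $n=n(v)$. By \eqref{crit}, $2h(v)\phi(v)>\phi(0)$. Let $v'=v+\varepsilon$ and $n'=n(v')$. Let $\zeta$ be the hitting time of $v$, and put $\alpha(s)=\PP_0(\zeta\le s)$. Fix $0<t<t'<\frac12$. The constants $C$ below depend only on $\kappa$ and $v$.

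{\bf Step 1:} A botnet that imitates the equilibrium for $v'$ on flagged suspects only.

For $s\le\frac12$, put $e(s)=n'\big(1+2\kappa\bPhi(\varepsilon/\sqrt{1-s})\big)-(1+\kappa)n$. This is the value of $m^{v'}_s-m^v_s$ when $\beta_s=v$, and $|e|+|e'|\le C\varepsilon$. Choose a smooth $\chi:[0,1]\to[0,1]$ equal to $1$ on $[0,t]$ and to $0$ on $[t',1]$. Set $k=\chi e-c_\varepsilon(1-\chi)$, where $c_\varepsilon$ is chosen so that $\E_0[k(\zeta);\zeta<1]=0$. Since $\alpha(1)>\alpha(\frac12)$, we have $|c_\varepsilon|\le C\varepsilon\alpha(t')$. Define
\[
m_u=\begin{cases}m^v_u+\E_0\big[k(\zeta)1_{\{\zeta<1\}}\,\big|\,\FF_u\big],&u\le\zeta\wedge t,\\ m^{v'}_u,&\zeta\le u\le t.\end{cases}
\]
The two expressions agree at $\zeta$, so $m$ is a bounded continuous martingale with $m_0=1$.

Before $\zeta$, write $V=v-\beta_u>0$ and $w=w^v_u$. The reflection principle and integration by parts give
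\[
m_u-m^v_u=2k(1)\bPhi(w)-2\int_u^1k'(s)\,\bPhi\big(\tfrac V{\sqrt{s-u}}\big)\,ds.
\]
The derivative of this expression in $\beta_u$ has absolute value at most $(2|k(1)|+4\|k'\|_\infty)\phi(w)/\sqrt{1-u}$, while that of $m^v_u$ equals $2\kappa n\phi(w)/\sqrt{1-u}$. Also $|m_u-m^v_u|\le2\|k\|_\infty\bPhi(w)$, while $m^v_u-n=2\kappa n\bPhi(w)$. For fixed $t,t'$ and small $\varepsilon$, it follows that $z\ge0$ and $m>n$ before $\zeta$. Both properties are clear after $\zeta$. Thus $m$ is an $x$-density. Since $m_t=m^{v'}_t$ on $\{\zeta\le t\}$, and nothing is observed on the complement, Lemma \ref{mimic} applies. With $a=v$, it gives
\begin{equation}\label{contra}
\E_0\,g^v_{\tau^*\wedge t}\ge0.
\end{equation}

{\bf Step 2:} Inequality \eqref{contra} fails for suitable $t,t'$ and $\varepsilon$.

On $\{\tau^*\le t\}$, we have $m_{\tau^*}=(1+\kappa)n'$ and $J=nH(\tau^*,0)$. By \eqref{curv} and $n'-n=2\kappa n^2\phi(v)\varepsilon+O(\varepsilon^2)$,
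\begin{align*}
g^v_{\tau^*}&=-\varepsilon(1+\kappa)(n'-n)+2\kappa n\int_0^\varepsilon\Big(\Phi\big(\tfrac s{\sqrt{1-\tau^*}}\big)-\tfrac12\Big)ds\\
&\le-\kappa n\Big(2h(v)\phi(v)-\frac{\phi(0)}{\sqrt{1-t}}\Big)\varepsilon^2+C\varepsilon^3.
\end{align*}
The probability of this event tends to $\alpha(t)$ as $\varepsilon\to0$.

On $\{\tau^*>t\}$, we have $m_t\le(1+\kappa)n+C\varepsilon$. So \eqref{breg} and \eqref{gap} give $g^v_t\le C(m_t-m^v_t)^2/\phi(w)$, where $w=w^v_t$. The variable $1/\phi(w)$ is integrable because $t<\frac12$. The event $\{\zeta\le t<\tau^*\}$ has vanishing probability, and $|m_t-m^v_t|\le C\varepsilon$ on it, so it contributes $o(\varepsilon^2)$.

On $\{\zeta>t\}$, put $R=\PP_0(\zeta\le t'\,|\,\FF_t)\le2\bPhi(w)$. Then $|m_t-m^v_t|\le C\varepsilon R+2|c_\varepsilon|\bPhi(w)$, and \eqref{mills} yields $g^v_t\le C\varepsilon^2(R+\alpha(t')^2)$. Altogether,
\[
\limsup_{\varepsilon\downarrow0}\frac{\E_0\,g^v_{\tau^*\wedge t}}{\varepsilon^2}\le-\kappa n\Big(2h(v)\phi(v)-\frac{\phi(0)}{\sqrt{1-t}}\Big)\alpha(t)+C\big(\alpha(t')-\alpha(t)+\alpha(t')^2\big).
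\]
Since $\alpha(t)>0$ and $\alpha(0+)=0$, the right side is negative if we first take $t$ small and then $t'$ close to $t$. This contradicts \eqref{contra}.
\end{proof}

\subsection{The Lower Bound for All Rules}\label{sec3}

\begin{proof}[Proof of Theorem \ref{main}(3)]
Suppose that some rules have regret $o(N)$ along a subsequence. Take $x'=x^*$, $n'=1-x'$, $v'=\frac12$ and $t=\frac14$, and let $x\in(x',\bx]$. The process $m=m^{v'}$ is also an $x$-density, in which the additional bots sleep until time $t$. We apply Lemma \ref{mimic} with $a=v'$.

The left side of \eqref{mimiceq} equals $g^{v'}_0$. On $\{\tau^*\le t\}$, we have $g^{v'}_{\tau^*}=0$, because $m_{\tau^*}\ge(1+\kappa)n$. With $\eta=\frac1{2\kappa}(\frac1n-\frac1{n'})$, formula \eqref{mv} gives $\frac{m_u-n}{2\kappa n}=\bPhi(w^{v'}_u)+\eta m_u$. Write $w=w^{v'}_t$. For $x$ close to $x'$, \eqref{mimiceq} and \eqref{gap} imply
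\[
\mathcal D\big(\bPhi(v')+\eta,\bPhi(v')\big)\le\sqrt{1-t}\;\E_0\big[\mathcal D\big(\bPhi(w)+\eta m_t,\bPhi(w)\big);\ \tau^*>t\big].
\]
Divide by $\eta^2/2$ and let $x\downarrow x'$. By \eqref{breg} and dominated convergence,
\begin{equation}\label{nec}
1\le\sqrt{1-t}\,\phi(v')\,\E_0\big[m_t^2/\phi(w);\ \tau^*>t\big].
\end{equation}
Since $m_t=n'+x'\bPhi(w)/\bPhi(v')$, convexity bounds the right side by $n'\gamma_1+x'\gamma_2$, where
\[
\gamma_1=\sqrt{1-t}\,\phi(v')\,\E_0\Big[\frac1{\phi(w)};\tau^*>t\Big],\qquad
\gamma_2=\frac{\sqrt{1-t}\,\phi(v')}{\bPhi(v')^2}\,\E_0\Big[\frac{\bPhi(w)^2}{\phi(w)};\tau^*>t\Big].
\]
On $\{\tau^*>t\}$, the variable $v'-\beta_t$ has density $t^{-1/2}\big(\phi(\frac{V-v'}{\sqrt t})-\phi(\frac{V+v'}{\sqrt t})\big)$ for $V>0$. Completing the square gives
\[
\gamma_1=\frac{1-t}{\sqrt{1-2t}}\,e^{\frac{v'^2t}{1-2t}}\Big(2\Phi\Big(v'\sqrt{\tfrac{1-t}{t(1-2t)}}\Big)-1\Big)=\frac{3e^{1/8}}{2\sqrt2}\Big(2\Phi\big(\sqrt{3/2}\big)-1\Big)<0.94.
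\]
Optional sampling gives $\E_0[\bPhi(w);\tau^*>t]=\bPhi(v')-\frac12\PP_0(\tau^*\le t)=\bPhi(\frac12)-\bPhi(1)$. Hence, by \eqref{mills},
\[
\gamma_2\le\sqrt{\frac{3\pi}8}\;\frac{\phi(\frac12)\big(\bPhi(\frac12)-\bPhi(1)\big)}{\bPhi(\frac12)^2}<0.61.
\]
Thus $n'\gamma_1+x'\gamma_2<1$, which contradicts \eqref{nec}.
\end{proof}

\section{Numerical Illustration}

The global average in \cite[Section 6]{HC} has $l=1.52$, $r=0.39$, $\sigma=4.1$ and $M=100$. These values give
\[
\kappa\approx0.410,\qquad p\approx0.291,\qquad x_*\approx0.063,\qquad x^*\approx0.202.
\]
In a large network where at most $6\%$ of the hosts can be infected, knowing the infected fraction therefore does not improve the worst-case cost per host in the limit. If $21\%$ can be infected, no use of the traffic replaces this knowledge. In comparison, at $x=0.01$ the worst-case cost of the fixed threshold tuned to $x_*$ is about $1.7\,NU(x)$. As $p\to0$, the ratios $x_*/p$ and $x^*/p$ tend to $2\bPhi(\sqrt{2\log2})\approx0.24$ and $2\bPhi(\frac12)\approx0.62$.

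The upper bounds apply in particular to bots whose intensity is at most $M$. The equilibrium cost $U_M$ of that game is extremely close to $U$ at these parameters. To see this, let $b_M$ and $c_M$ be the constants $b$ and $c$ of \cite[Section 3.1]{HC}, and put
\[
y=\frac{x}{2\kappa(1-x)},\qquad y_M=\frac{\sigma\sqrt r\,e^{-b_M^2}}{M\sqrt\pi}\ge\frac{c_M-1}2.
\]
We have $U(x)=2\kappa(1-x)I(y)$. For $y_M<y<\frac12$, the formula in \cite[Proposition 3.2]{HC} simplifies to $U_M(x)=2\kappa(1-x)I\big(y-\frac{c_M-1}2\big)$. Since $I$ is subadditive and increases on $[0,\frac12]$, we obtain $U-U_M\le2\kappa I(y_M)$ on $[0,p]$. Here $b_M\approx19.5$, so this bound is below $10^{-160}$. Our lower bounds use unbounded intensities.

\section{Concluding Remark}

With unbounded intensities and no inspection results, we have shown that calibration of the attack probability can be replaced by one explicit blocking rule whenever $U(\bx)\le U(p)/2$, and that no alert-based rule achieves vanishing regret per suspect on a larger range $[0,\bx]$. Two questions remain open. The first is the exact critical value for rules that also use the traffic of unflagged suspects, which we have located only in $[x_*,x^*]$. The second is the optimal order of the regret below $x_*$, for which we do not claim that the exponent $3/4$ is sharp.

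\begin{thebibliography}{99}

\bibitem{ABDJ} F. Abramovich, Y. Benjamini, D. Donoho and I. Johnstone, Adapting to unknown sparsity by controlling the false discovery rate, \emph{Ann. Statist.} 34 (2006).

\bibitem{AS} A. Anderson and L. Smith, Dynamic deception, \emph{Amer. Econ. Rev.} 103 (2013).

\bibitem{BS} J. Bartroff and J. Song, Sequential tests of multiple hypotheses controlling false discovery and nondiscovery rates, arXiv:1311.3350.

\bibitem{BH} Y. Benjamini and Y. Hochberg, Controlling the false discovery rate: a practical and powerful approach to multiple testing, \emph{J. Roy. Statist. Soc. B} 57 (1995).

\bibitem{BL} A. Bodnariu and K. Lindensj\"o, A controller-stopper-game with hidden controller type, arXiv:2307.01623.

\bibitem{BCFG} M. Bogdan, A. Chakrabarti, F. Frommlet and J. K. Ghosh, Asymptotic Bayes-optimality under sparsity of some multiple testing procedures, \emph{Ann. Statist.} 39 (2011).

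\bibitem{CSS} L. L. Chen, R. Szechtman and M. Seri, On the adversarial robustness of Benjamini Hochberg, arXiv:2501.03402.

\bibitem{DYZ} S. Das, F.-Y. Yu and Y. Zhang, Optimally auditing adversarial agents, arXiv:2604.25085.

\bibitem{EGMSW} M. Ekmekci, L. Gorno, L. Maestri, J. Sun and D. Wei, Learning from manipulable signals, \emph{Amer. Econ. Rev.} 112 (2022).

\bibitem{ELO} E. Ekstr\"om, K. Lindensj\"o and M. Olofsson, How to detect a salami slicer: a stochastic controller-stopper game with unknown competition, arXiv:2010.03619.

\bibitem{FDR} H. Finner, T. Dickhaus and M. Roters, On the false discovery rate and an asymptotically optimal rejection curve, \emph{Ann. Statist.} 37 (2009).

\bibitem{Gan} J. Gan, Q. Guo, L. Tran-Thanh, B. An and M. Wooldridge, Manipulating a learning defender and ways to counteract, arXiv:1905.11759.

\bibitem{GBJ} E. Gauthier, F. Bach and M. I. Jordan, Anytime detection of strategic deviations in multi-agent systems, arXiv:2601.05427.

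\bibitem{HC} K. Han and J. H. Choi, A reputation game on cyber-security and cyber-risk calibration, arXiv:2011.14571.

\bibitem{LR} P. Loiseau and B. Roussillon, Scalable optimal classifiers for adversarial settings under uncertainty, arXiv:2106.14702.

\bibitem{MZ} J.-F. Mertens and S. Zamir, The normal distribution and repeated games, \emph{Internat. J. Game Theory} 5 (1976).

\bibitem{Rob} H. Robbins, Asymptotically subminimax solutions of compound statistical decision problems, \emph{Proc. Second Berkeley Symp. Math. Statist. Probab.} (1951).

\end{thebibliography}

\end{document}
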